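# Power and Limitations of Aggregation: A Short Proof with One Feature per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system designer aggregates the outputs of several copies of a model, the result may be an output that no single query can elicit. Ananthakrishnan and Jagadeesan (2026) characterized when this can happen in a principal-agent framework. We give a short, self-contained proof of their characterization. The key observation is that their margin inequality says that a nonnegative linear score, maximized by one agent's output, increases along a given direction. Taking these scores as the features proves sufficiency without any duality theorem. Necessity needs only Farkas' lemma. The construction uses one feature per agent, which is optimal in the worst case.

## 1 Introduction

Compound AI systems often give different prompts to copies of one model and then combine the answers. Ananthakrishnan and Jagadeesan [2026], henceforth AJ, ask when this yields something that one copy could not have been steered to produce. In their framework, agents maximize rewards that depend on coarse features of their outputs. An operation $x^{(1)},\dots,x^{(K)}\to x^{(A)}$ is *elicitability-expanding* if, for some features, every input $x^{(k)}$ can be elicited but the aggregate $x^{(A)}$ cannot. Their main result (AJ, Theorems 4.3 and 4.4) is that this property is equivalent to an explicit *power-characterizing condition*.

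The original proof has four stages. It characterizes the elicitability of one output, using a budget-exhaustion lemma, Motzkin's transposition theorem and the KKT conditions. It introduces an alternate, geometric condition. It relates that condition to the power-characterizing condition through Sion's minimax theorem. Finally, it builds features indexed by coordinates and pairs of coordinates, and shows that their improving directions lie in a prescribed cone.

In this work, we keep a short version of the first stage and replace the other three with one identity. The power-characterizing condition supplies a direction $d$ and a vector $w^{(k)}$ for each agent. Add to $w^{(k)}$ just enough of the all-ones vector to make it nonnegative, and call the result $p^{(k)}$. Then $x^{(k)}$ maximizes the linear score $p^{(k)}$ (Section 3), and the inequality in the condition reads
$$(p^{(k)})^\top d>0 .$$
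Now take these $K$ scores as the features. Each input maximizes its own feature, while moving from $x^{(A)}$ along $d$ improves all of them, so the operation expands elicitability. For the converse, Farkas' lemma recovers the scores and the direction from any features that witness expansion (Section 4).

The characterization concerns nonzero outputs. This hypothesis appears in AJ's single-output result (their Proposition B.1) and is implicit in their main theorems. Appendix A.1 shows that it cannot be dropped, and settles every case in which an output is zero.

### 1.1 Related Work

**Aggregation across multiple models.** The model, the power-characterizing condition, Theorems 4.2 and 4.3, and Corollary 4.6 below are due to AJ. To our knowledge, theirs is the only earlier proof. Our contribution is to express their condition in terms of scores and to use those scores as the features.

**Principal-agent models and reward design.** AJ build on Kleinberg and Raghavan [2020, Theorem 3], who use linear programming duality to determine which effort profiles a monotone reward can incentivize. AJ (Proposition B.1) extend this to conic constraints. Our Lemma 4.5 is a variant of these results, and it borrows their idea of turning a dual certificate into a reward. It differs in using directions that improve every feature *strictly*, which matches the strict inequality in the power-characterizing condition and removes the need for a budget-exhaustion lemma. In this form, the lemma is also a version of the classical weighted-sum characterization of weakly efficient points (see, e.g., Lowe et al. [1984]). We prove it in full.

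## 2 Model

We recall AJ's framework. Vector inequalities are coordinatewise, so $u>0$ means that every coordinate of $u$ is positive. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the $i$th standard basis vector.

### 2.1 Output space

An *output* is a vector $x\in\mathbb R^M_{\ge0}$. Given conic constraints $C\in\mathbb R^{L\times M}$, it is *feasible* if $Cx\le0$. AJ assume that each coordinate is positive in some feasible output; we use this only in Appendix A.1.

The support of $x$ is $\mathcal S(x)=\{i:x_i>0\}$, and its binding set is $\mathcal V(x)=\{\ell:C_\ell x=0\}$. We collect all constraints that are tight at $x$ in one matrix $A_x$, whose rows are $C_\ell$ for $\ell\in\mathcal V(x)$ and $-e_i^\top$ for $i\notin\mathcal S(x)$. Thus
$$A_xx=0,\qquad A_xz\le0\quad\text{for every feasible }z. \tag{1}$$
If $A_x$ has no rows, a product $A_x^\top\mu$ is the zero vector. The *feasible, budget-reducing directions* at $x$ form the set
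$$\mathcal B(x)=\{d\in\mathbb R^M: A_xd\le0,\ \mathbf 1^\top d<0\}.$$

### 2.2 Reward and Budget Specification

A choice of *features* $F=(F_1,\dots,F_N)$, with $N\ge1$, has the form
$$F_j(x)=f_j\big((\alpha x)_j\big).$$
Here $\alpha\in\mathbb R_{\ge0}^{N\times M}$ has no zero row, and each $f_j:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is strictly increasing, smooth and concave.

A reward $R:\mathbb R^N\to\mathbb R$ is *monotone* if it is nondecreasing in every coordinate and strictly increasing in at least one. An agent with reward $R$ and budget $E>0$ maximizes $R(F(z))$ over feasible $z$ with $\mathbf 1^\top z\le E$.

### 2.3 Elicitability

An output is *elicitable* under $F$ if it solves the agent's problem for some monotone reward and some positive budget.

**Definition 2.1** (Elicitability-expansion). An operation $x^{(1)},\dots,x^{(K)}\to x^{(A)}$, with $K\ge1$, is **elicitability-expanding** relative to $C$ if there are features under which every $x^{(k)}$ is elicitable and $x^{(A)}$ is not.

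## 3 Scores and a Motivating Example

The proof is organized around the following object.

**Definition 3.1** (Score). A **score** for a feasible output $x$ is a vector $p\ge0$ of the form
$$p=A_x^\top\mu+\tau\mathbf 1,\qquad \mu\ge0,\ \tau\ge0 .$$

An output maximizes each of its scores within its own budget. Indeed, if $z$ is feasible and $\mathbf 1^\top z\le\mathbf 1^\top x$, then (1) gives
$$p^\top z\le\tau\mathbf 1^\top z\le\tau\mathbf 1^\top x=p^\top x. \tag{2}$$

The next example shows how scores give power to aggregation.

**Example 3.2.** Let $K\ge2$ and $M=K+1$, with no conic constraints. Let $x^{(k)}$ be the indicator vector of $[K]\setminus\{k\}$, and let $x^{(A)}=\frac1{K-1}\sum_kx^{(k)}$, the indicator vector of $[K]$. Then $p^{(k)}=\mathbf 1-e_k$ is a score for $x^{(k)}$.

Take the features $F_k(z)=(p^{(k)})^\top z$. By (2), rewarding $F_k$ alone elicits $x^{(k)}$. However, the direction $d=(-1,\dots,-1,K-\frac12)$ has $\mathbf 1^\top d=-\frac12$ and $(p^{(k)})^\top d=\frac12$ for every $k$. The output $x^{(A)}+d$ therefore uses less budget than $x^{(A)}$ and is better on every feature, so $x^{(A)}$ is not elicitable.

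## 4 Characterizing Elicitability-Expansion

We state the characterization (Section 4.1), rewrite it in terms of scores (Section 4.2), and relate scores to elicitability (Section 4.3). Both directions then follow in a few lines (Section 4.4).

### 4.1 Necessary and sufficient conditions for elicitability-expansion

The following is AJ's Definition 4.2, with their multipliers $\gamma^{(k)}$ and $\lambda^{(k)}$ stacked into one vector $\mu^{(k)}$.

**Definition 4.1** (Power-characterizing condition). An operation $x^{(1)},\dots,x^{(K)}\to x^{(A)}$ satisfies the **power-characterizing condition** if at least one of the following holds.

1. The aggregate $x^{(A)}$ is infeasible.
2. There is $d\in\mathcal B(x^{(A)})$ with $d\not\le0$ such that, for every $k\in[K]$, some vector $w=A_{x^{(k)}}^\top\mu^{(k)}$ with $\mu^{(k)}\ge0$ satisfies
$$w^\top d+|\mathbf 1^\top d|\cdot\min_{i\in[M]}\min(w_i,0)>0. \tag{3}$$

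**Characterization results.** For the rest of this section, fix constraints $C$ and an operation $x^{(1)},\dots,x^{(K)}\to x^{(A)}$ on nonzero outputs, with every input $x^{(k)}$ feasible.

**Theorem 4.2** (Sufficient). *An operation that satisfies the power-characterizing condition is elicitability-expanding relative to $C$.*

**Theorem 4.3** (Necessary). *An operation that is elicitability-expanding relative to $C$ satisfies the power-characterizing condition.*

### 4.2 Connection of the power-characterizing condition to scores

The second term of (3) is exactly the cost of shifting $w$ into the nonnegative orthant.

**Lemma 4.4.** *Let $x$ be feasible and let $\mathbf 1^\top d<0$. Some $w=A_x^\top\mu$ with $\mu\ge0$ satisfies (3) if and only if $x$ has a score $p$ with $p^\top d>0$.*

*Proof.* Fix $w=A_x^\top\mu$ with $\mu\ge0$, and put $\tau_0=-\min_i\min(w_i,0)$. The numbers $\tau\ge0$ with $w+\tau\mathbf 1\ge0$ are exactly those with $\tau\ge\tau_0$. Since $\mathbf 1^\top d<0$,
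$$w^\top d+|\mathbf 1^\top d|\cdot\min_i\min(w_i,0)=(w+\tau_0\mathbf 1)^\top d=\max_{\tau\ge\tau_0}\,(w+\tau\mathbf 1)^\top d .$$
As $\mu\ge0$ and $\tau\ge\tau_0$ vary, $w+\tau\mathbf 1$ ranges over the scores for $x$. ∎

### 4.3 Main lemma: Elicitability for a given feature map

We use one outside result.

**Farkas' lemma** [Schrijver, 1986, Corollary 7.1e]. *If a finite system $Gd\le h$ has no real solution $d$, then there is $y\ge0$ with $G^\top y=0$ and $h^\top y<0$.*

**Lemma 4.5.** *Fix features $F$ with weights matrix $\alpha$. For a nonzero feasible output $x$, the following are equivalent.*

- *(a) The output $x$ is elicitable.*
- *(b) No $d\in\mathcal B(x)$ satisfies $\alpha d>0$.*
- *(c) There is a nonzero $\nu\ge0$ such that $\alpha^\top\nu$ is a score for $x$.*

*Proof.* **(a) ⇒ (b).** Suppose that $d\in\mathcal B(x)$ and $\alpha d>0$. For small $\varepsilon>0$, the vector $z=x+\varepsilon d$ is feasible: the constraints tight at $x$ hold because $A_xd\le0$, and the others have slack. It uses less budget than $x$ and is strictly larger on every feature. Every monotone reward therefore strictly prefers $z$, so $x$ is not elicitable.

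**(b) ⇒ (c).** By (b), the system
$$A_xd\le0,\qquad \mathbf 1^\top d\le-1,\qquad -\alpha d\le-\mathbf 1$$
has no solution. Farkas' lemma gives $\mu,\tau,\nu\ge0$ with
$$\alpha^\top\nu=A_x^\top\mu+\tau\mathbf 1,\qquad \tau+\mathbf 1^\top\nu>0 .$$
Since $\alpha^\top\nu\ge0$, it is a score for $x$. If $\nu=0$, taking the inner product of the equation with $x$ gives $\tau\mathbf 1^\top x=0$ by (1). Then $\tau=0$, contradicting the inequality. Hence $\nu\ne0$.

**(c) ⇒ (a).** Take the budget $E=\mathbf 1^\top x>0$. For outputs $z$ within this budget, all values $(\alpha z)_j$ lie in some interval $[0,b]$. Let $g_j:\mathbb R\to\mathbb R$ equal $f_j^{-1}$ on $[f_j(0),f_j(b)]$, continued with slope one on both sides. Each $g_j$ is strictly increasing, so $R(\phi)=\sum_j\nu_jg_j(\phi_j)$ is a monotone reward. Within the budget, $R(F(z))=(\alpha^\top\nu)^\top z$, and $x$ maximizes this by (2). ∎

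### 4.4 Proofs of the main theorems

*Proof of Theorem 4.2.* Suppose first that $x^{(A)}$ is infeasible, and hence never elicitable. The vector $\mathbf 1$ is a score for every feasible output. By Lemma 4.5, the single feature $F_1(z)=\mathbf 1^\top z$ makes every input elicitable.

Otherwise, the second case of Definition 4.1 holds. Lemma 4.4 gives $d\in\mathcal B(x^{(A)})$ and, for each $k$, a score $p^{(k)}$ for $x^{(k)}$ with $(p^{(k)})^\top d>0$. These scores are nonnegative and nonzero, so we may take them as the rows of $\alpha$, with $f_k(t)=t$. Each $x^{(k)}$ satisfies Lemma 4.5(c) with $\nu=e_k$, so it is elicitable. Since $\alpha d>0$, the aggregate violates Lemma 4.5(b), so it is not elicitable. ∎

*Proof of Theorem 4.3.* If $x^{(A)}$ is infeasible, the first case of Definition 4.1 holds. Otherwise, fix features under which the inputs are elicitable and $x^{(A)}$ is not. Applied to $x^{(A)}$, Lemma 4.5 gives $d\in\mathcal B(x^{(A)})$ with $\alpha d>0$. Since $\alpha\ge0$, this forces $d\not\le0$. Applied to $x^{(k)}$, it gives a score $p^{(k)}=\alpha^\top\nu^{(k)}$ with $\nu^{(k)}\ge0$ nonzero. Then
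$$(p^{(k)})^\top d=(\nu^{(k)})^\top(\alpha d)>0\qquad\text{for every }k\in[K].$$
By Lemma 4.4, the second case of Definition 4.1 holds. ∎

### 4.5 Consequences for system designers

**The three mechanisms.** Scores also give a direct proof of AJ's Theorem 3.7, which says that aggregation gains power only through feasibility expansion, support expansion or binding set contraction.

**Corollary 4.6.** *If the operation is elicitability-expanding and $x^{(A)}$ is feasible, then for each $k$, either $\mathcal S(x^{(A)})\not\subseteq\mathcal S(x^{(k)})$ or $\mathcal V(x^{(A)})\not\supseteq\mathcal V(x^{(k)})$.*

*Proof.* If both inclusions hold for some $k$, every row of $A_{x^{(k)}}$ is a row of $A_{x^{(A)}}$. Every score for $x^{(k)}$ is then a score for $x^{(A)}$. By Lemma 4.5, $x^{(A)}$ is elicitable whenever $x^{(k)}$ is. ∎

**The number of features.** The proofs show that if any features witness elicitability-expansion, then at most $K$ linear features do, with each agent rewarded on a single feature. Example 3.2 requires $K$ features (Appendix A.2), so this bound is optimal as a function of $K$.

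## 5 Discussion

Apart from feasibility expansion, the power-characterizing condition says that one can choose a score for each input so that a single feasible, budget-reducing direction at the aggregate improves all of the chosen scores. In this form, the condition already lists the features that witness expansion. It also shows that the requirement $d\not\le0$ in Definition 4.1 is redundant, because it follows from $p\ge0$ and $p^\top d>0$.

**Model limitations and extensions.** The proof uses only that each $f_j$ is continuous and strictly increasing, so smoothness and concavity can be dropped. It does rely on the feasible set being polyhedral, both in taking a small step along $d$ and in applying Farkas' lemma. We do not address nonlinear constraints.

## Appendix A: Additional details and proofs for Section 4

Nothing in this appendix is needed for Theorems 4.2 and 4.3.

### A.1 Operations with a zero output

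**Proposition A.1.** *Consider an operation with feasible inputs. If some input is zero, the operation is not elicitability-expanding. If all inputs are nonzero and $x^{(A)}=0$, it is elicitability-expanding.*

*Proof.* For each coordinate, take a feasible output that is positive there. The sum of these outputs is a feasible $y>0$, and $\alpha y>0$ because $\alpha$ has no zero row. A small positive multiple of $y$ fits any positive budget and exceeds $0$ on every feature. So $0$ is never elicitable, which proves the first claim. For the second, the single feature $\mathbf 1^\top z$ makes every nonzero feasible output elicitable. ∎

Both theorems fail if zero outputs are admitted. To see this, take $M=2$ with no conic constraints.

- The operation $e_1,e_2\to0$ is elicitability-expanding. It fails Definition 4.1, because $0$ is feasible and $\mathcal B(0)=\emptyset$.
- The operation $0\to e_1$ is not elicitability-expanding. It satisfies Definition 4.1 with $d=(-2,1)$ and $w=-e_1$, for which the left side of (3) equals $1$.

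### A.2 Analysis of Example 3.2

**Proposition A.2.** *Any features that witness elicitability-expansion in Example 3.2 have $N\ge K$.*

*Proof.* With no conic constraints, the scores for $x$ are the vectors $p$ for which some $\tau\ge0$ satisfies $0\le p\le\tau\mathbf 1$ and $p_i=\tau$ on $\mathcal S(x)$.

By Lemma 4.5, each $x^{(k)}$ has a score $\alpha^\top\nu^{(k)}$ with $\nu^{(k)}\ge0$ nonzero. This score is nonzero because $\alpha$ is nonnegative with no zero row, so we may scale it to have $\tau=1$. Its $k$th coordinate is less than $1$, since otherwise it would be a score for $x^{(A)}$, making $x^{(A)}$ elicitable. Its first $K$ coordinates therefore form a vector $\mathbf 1-\varepsilon_ke_k$ with $0<\varepsilon_k\le1$.

These $K$ vectors are linearly independent. Indeed, suppose $\sum_kc_k(\mathbf 1-\varepsilon_ke_k)=0$, and put $s=\sum_kc_k$. Then $c_k=s/\varepsilon_k$ for each $k$, so $s=s\sum_k1/\varepsilon_k$. Since $\sum_k1/\varepsilon_k\ge K\ge2$, we get $s=0$, and every $c_k$ vanishes. Hence $N\ge\operatorname{rank}\alpha\ge K$. ∎
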